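# The Covariance Floor of a Random Forest: A Short Proof and Its Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Connell (2026) states two theorems about a random forest at fixed covariates. The first is an exact variance identity. The second says that the variance left after infinite aggregation, the covariance floor, is positive whenever one noisy outcome can receive weight. We prove the identity in full and give a short proof of positivity that uses no decomposition of the covariance. The proof covers weights that ignore the outcomes, as the original calculation implicitly requires. It also covers adaptive CART forests with continuous outcomes, and arbitrary adaptive forests with nondegenerate Gaussian, Bernoulli or Poisson outcomes. The positivity theorem cannot be proved exactly as printed, because it is false: a bootstrap CART forest on three observations satisfies its hypotheses and has floor zero.

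## 1 Introduction

### 1.1 Earlier arguments and their limits

Averaging more trees does not remove all the variance of a random forest (Breiman, 2001). The variance formula for an average of correlated trees is textbook material, as is the identification of their covariance with the variance of the infinite forest (Hastie et al., 2009, Chapter 15). Scornet (2016) gives a related comparison of the risks of finite and infinite forests.

O'Connell (2026) develops this picture at fixed covariates. Theorem 1 of that paper is the variance identity, and Theorem 2 asserts that the floor is strictly positive. The proof of positivity conditions on two resampling patterns and splits the covariance into reuse and alignment terms. It then expands the reuse term over pairs of observations and bounds a joint moment of the weights. The expansion takes the weights outside a covariance. This step is not justified when splits are chosen using the outcomes, as they are in that paper's model.

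When the weights ignore the outcomes, the infinite forest is a linear smoother. Lower bounds on its variance through squared weights go back at least to Lin and Jeon (2006). Wager and Athey (2018) obtain variance lower bounds for honest forests with random covariates.

For adaptive CART forests, the closest work is Chetverikov, Shaikh and Wilhelm (2026). They point out that outcome-dependent weights may allow other observations to offset a heavily weighted one. For deep forests with one random covariate, they overcome this by proving that the weights decay with distance and considering the event that all nearby outcomes are high. Their variance bound is uniform over large sample sizes, which is a stronger kind of conclusion than we seek. It does not address an arbitrary forest at an arbitrary fixed covariate configuration.

### 1.2 A nondegeneracy perspective

The floor is the variance of one random variable, the prediction of the infinite forest. To prove that it is positive, we need only show that this prediction is not constant. No moment of the weights has to be estimated.

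The prediction is a weighted average of the outcomes, and two observations suffice. If it is constant, we can solve for any outcome with positive weight, which leaves that outcome too few possible values. Also, a weighted average exceeds a threshold whenever all its terms do.

Section 3 proves the variance identity at full strength. Section 4 proves positivity under any one of three conditions and shows that the statement is false with no added condition.

## 2 Random Forests as Weighted Averages

### 2.1 Tree-level predictions

Fix the covariates $X$ and the prediction point $x$. Every probability below is conditional on $X$, and we omit $X$ and $x$ from the notation.

The outcomes $Y=(Y_1,\dots,Y_n)$ are independent with finite variances $\sigma_1^2,\dots,\sigma_n^2$, as in O'Connell (2026, Section 4.2 and Appendix A.2). The tree seeds $\theta,\theta',\theta_1,\theta_2,\dots$ are independent, identically distributed, and independent of $Y$. A tree predicts

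$$
T_\theta=\sum_{j=1}^n W_j(\theta,Y)\,Y_j,
$$

where the weights are measurable, nonnegative, and sum to one. They may depend on $Y$ in any way. Since $|T_\theta|\le\max_j|Y_j|$, the prediction has finite variance. Write

$$
\sigma_T^2=\operatorname{Var}(T_\theta),\qquad C_T=\operatorname{Cov}(T_\theta,T_{\theta'}).
$$

### 2.2 The finite and infinite forests

A forest of $B$ trees predicts $\hat f_B=B^{-1}\sum_{b=1}^B T_{\theta_b}$. For $y\in\mathbb R^n$, average over the seed alone and set

$$
w_j(y)=\mathbb E\,W_j(\theta,y),\qquad f(y)=\sum_{j=1}^n w_j(y)\,y_j .
$$

The entries of $w(y)$ are nonnegative and sum to one. The infinite forest predicts $f(Y)=\mathbb E[T_\theta\mid Y]$.

## 3 Variance of the Forest Predictor

**Theorem 1 (Variance identity and the floor).** *For every $B\ge1$,*

$$
\operatorname{Var}(\hat f_B)=\frac1B\,\sigma_T^2+\frac{B-1}{B}\,C_T,
\qquad\text{and}\qquad
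C_T=\operatorname{Var}f(Y).
$$

*Proof.* By symmetry, every tree has the same covariance with $\hat f_B$. Hence

$$
\operatorname{Var}(\hat f_B)=\operatorname{Cov}(T_{\theta_1},\hat f_B)=\frac{\sigma_T^2+(B-1)C_T}{B}.
$$

Given $Y$, two trees are independent with common mean $f(Y)$. So $C_T=\mathbb E[f(Y)^2]-(\mathbb E f(Y))^2$. ∎

Both identities are classical, and they are Theorem 1 and Lemma 2 of O'Connell (2026). Neither uses independence of the outcomes. The proof of the first applies to any exchangeable square-integrable predictions.

## 4 Positivity of the Covariance Floor

### 4.1 The theorem and its proof

The hypothesis of O'Connell's Theorem 2 is that some index $i$ satisfies

$$
\sigma_i^2>0\qquad\text{and}\qquad \mathbb P\bigl(W_i(\theta,Y)>0\bigr)>0. \tag{H}
$$

**Theorem 2 (Strict positivity).** *Let $i$ satisfy* (H), *and suppose that any one of the following holds:*

- **(a)** *the vector $w(y)$ does not depend on $y_i$;*
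- **(b)** *the vector $w(y)$ takes at most countably many values, and $Y_i$ has no atoms;*
- **(c)** *there is a threshold $t$ with $0<\mathbb P(Y_j>t)<1$ for every $j$.*

*Then $\lim_{B\to\infty}\operatorname{Var}(\hat f_B)=C_T>0$.*

*Proof.* By Theorem 1, it suffices to rule out that $f(Y)=c$ almost surely for a constant $c$. Suppose that this happens.

*Cases* (a) *and* (b). By (H), $\mathbb E\,w_i(Y)>0$. By independence and Fubini's theorem, we can therefore fix the other outcomes at values $y_j$ so that, with only $Y_i$ random, $f=c$ almost surely and $w_i>0$ with positive probability. When both events occur,

$$
Y_i=\frac{c-\sum_{j\ne i}w_j\,y_j}{w_i}.
$$

Under (a), $w$ is now constant, so $Y_i$ is almost surely constant, contrary to (H). Under (b), the right side takes at most countably many values, so $Y_i$ has an atom, again a contradiction.

*Case* (c). With positive probability every outcome exceeds $t$, and then so does $f(Y)$. Thus $c>t$. With positive probability no outcome exceeds $t$, which gives $c\le t$. ∎

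**Remark 1 (Relation to earlier proofs).** Case (a) includes all weights that ignore the outcomes. For these, even with merely uncorrelated outcomes, Theorem 1 gives

$$
C_T=\sum_j w_j^2\sigma_j^2\ \ge\ w_i^2\sigma_i^2>0 .
$$

This is the familiar linear-smoother calculation; see Lin and Jeon (2006), equation (7) of Chetverikov et al. (2026), and, for Bernoulli outcomes, Proposition 4 of O'Connell (2026). Solving for $Y_i$ has the advantage that it still works when the weights adapt.

Case (c) uses the same device as Chetverikov et al., an event on which outcomes are high together. At fixed $n$ we can impose it on all the outcomes, so their estimates on the decay of the weights are unnecessary.

### 4.2 Forests and outcome models covered

The condition on the weights in (b) is automatic for CART. By a *CART forest* we mean one with these properties:

- Each tree uses a subsample or bootstrap sample of size at most $n$ and predicts a leaf average.
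- During tree growth, the outcomes are used only to test whether a node is pure and to compare impurity decreases with one another or with a fixed tolerance.
- Ties are broken by a fixed rule or by the seed.

Candidate-set sizes, node-size constraints and depth limits are arbitrary. This includes the designs in Section 6.1 of O'Connell (2026).

**Lemma 1 (Finitely many weight vectors).** *For a CART forest at fixed covariates, $w(y)$ takes finitely many values.*

*Proof.* There are finitely many possible nodes, viewed as multisets of indices, and finitely many ways to divide each in two. All tests made on $y$ therefore belong to one finite list of yes-or-no questions, the same list for every seed. If $y$ and $y'$ give the same answers, then $W(\theta,y)=W(\theta,y')$ for every $\theta$, and so $w(y)=w(y')$. ∎

Describing a fitted tree by comparisons of impurity decreases is familiar from selective inference (Neufeld, Gao and Witten, 2022).

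**Remark 2 (Interpretation of the conditions).** Besides nonadaptive forests, (a) covers honest forests whose trees share a fixed division into structure and estimation samples.

By Lemma 1, (b) covers every CART forest for which the single outcome in (H) has a continuous distribution. The other outcomes may be discrete or even constant.

Condition (c) places no restriction on the forest. It holds for Gaussian outcomes with positive variances, for any $t$. It holds with $t=1/2$ for Bernoulli outcomes with probabilities in $(0,1)$ and for Poisson outcomes with positive means. In particular, it covers both the continuous and the binary data-generating mechanisms in O'Connell's simulation study, under every forest design.

### 4.3 Why a further condition is needed

**Proposition 1 (CART forests with zero floor).** *Take one covariate with $X_j=j$, the prediction point $x=1$, squared-error splitting, and minimum leaf size one. In each of the following examples,* (H) *holds and $C_T=0$.*

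1. *Let $n=3$, $Y_1=0$ and $Y_2=2$, and let $Y_3$ be uniform on $\{1,-5\}$. Grow trees of maximum depth one on bootstrap samples.*
2. *Let $2\le m\le n$ and $Y_1=\dots=Y_{n-1}=0$, and let $Y_n$ be uniform on $\{0,1\}$. Grow trees on subsamples of size $m$ drawn without replacement, splitting exactly the impure nodes.*

The calculations are in Appendix A.1. In the first example, a fall in $Y_3$ shifts weight from $Y_1$ to $Y_2$, and the two effects cancel exactly.

**Remark 3 (The step that fails).** The first term of O'Connell's covariance decomposition is evaluated in Section 4.2 of that paper as

$$
\sum_j\sigma_j^2\,\mathbb E\bigl[W_j(\theta,Y)\,W_j(\theta',Y)\bigr].
$$

The second term is the covariance of the two trees' conditional means given their respective resampling patterns. These means are functions of independent patterns, so the second term is zero and the first must equal $C_T$. In the first example above, however, the displayed sum is $9/27^2=1/81$, while $C_T=0$.

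Condition (c) is the weakest condition on the outcomes that works for every weighting rule.

**Proposition 2 (Sharpness of the threshold condition).** *For given independent outcomes, $C_T>0$ for every weighting rule of Section 2.1 if and only if* (c) *holds.*

The proof is in Appendix A.2. The rule constructed there is a general averaging rule, not a CART rule.

## 5 Discussion

The proof of Theorem 2 uses only the weighted-average form of the prediction and independence of the outcomes. Resampling indicators, joint inclusion probabilities, the separation of reuse from alignment, and the double sum over observations all drop out. This is also why the proof applies to adaptive splits: it never separates a weight from an outcome inside an expectation.

For adaptive forests the result is qualitative, as is the original statement. It gives no bound that is uniform in $n$.

The three conditions are sufficient, and a particular forest may have a positive floor without satisfying any of them. For a CART forest, a zero floor requires both that every outcome that can receive weight has an atom and that the outcomes have no common threshold as in (c). Proposition 1 shows that zero floors do occur in this remaining class.

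## 6 Conclusion

The variance identity holds exactly as stated. The positivity theorem is false as printed, but it holds for nonadaptive weights, for CART with continuous outcomes, and for all weights when the outcomes share a threshold. In each case a few lines show that the infinite-forest prediction cannot be constant.

## References

Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.

Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.

Hastie, T., Tibshirani, R. and Friedman, J. (2009). *The Elements of Statistical Learning*, 2nd ed. Springer.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association* 101, 578–590.

Neufeld, A. C., Gao, L. L. and Witten, D. M. (2022). Tree-values: selective inference for regression trees. *Journal of Machine Learning Research* 23(305), 1–43.

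O'Connell, N. S. (2026). Random forests as statistical procedures: design, variance, and dependence. arXiv:2602.13104.

Scornet, E. (2016). On the asymptotics of random forests. *Journal of Multivariate Analysis* 146, 72–83.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113, 1228–1242.

## Appendix A: Remaining Proofs

Theorems 1 and 2 do not depend on this appendix.

### A.1 Proof of Proposition 1

Splits lie between consecutive sampled covariate values, so $x=1$ always goes to the left child.

**Example 1.** There are 27 equally likely ordered bootstrap samples. A sample with one distinct index is not split. A sample with two distinct indices is split between them, since their outcomes differ. This gives the following table.

| Distinct indices in the sample | Number of samples | Prediction at $x$ |
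|---|---|---|
| $\{1\}$, $\{1,2\}$ or $\{1,3\}$ | $1+6+6=13$ | $Y_1$ |
| $\{2\}$ or $\{2,3\}$ | $1+6=7$ | $Y_2$ |
| $\{3\}$ | $1$ | $Y_3$ |
| $\{1,2,3\}$ | $6$ | $Y_1$ or $(Y_1+Y_2)/2$ |

In the last row, the split $\{1,2\}\mid\{3\}$ has residual sum of squares $2$. The split $\{1\}\mid\{2,3\}$ has residual sum of squares $(2-Y_3)^2/2$, which is $1/2$ if $Y_3=1$ and $49/2$ if $Y_3=-5$. The leaf containing $x$ is therefore $\{1\}$ in the first case and $\{1,2\}$ in the second. Hence

$$
\begin{aligned}
Y_3=1:&\qquad w=\tfrac1{27}(19,7,1), & f(Y)&=\tfrac{14+1}{27}=\tfrac59,\\
Y_3=-5:&\qquad w=\tfrac1{27}(16,10,1), & f(Y)&=\tfrac{20-5}{27}=\tfrac59 .
\end{aligned}
$$

So $C_T=0$ by Theorem 1. Yet $\sigma_3^2=9$ and $\mathbb P(W_3>0)=1/27$, so (H) holds. No ties occur, and the calculation is the same whether or not leaf averages count bootstrap multiplicities.

**Example 2.** If index $n$ is sampled and $Y_n=1$, the unique split with zero residual sum of squares separates $n$ from the other sampled indices. The point $x$ then falls in a leaf of zeros. In every other case all sampled outcomes are zero. Thus $T_\theta=0$ always, and $C_T=0$.

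With probability $m/(2n)$, index $n$ is sampled and $Y_n=0$. The root is then pure, so $W_n=1/m$. Since $\sigma_n^2=1/4$, (H) holds. ∎

### A.2 Proof of Proposition 2

**Sufficiency.** Under (c), every outcome has positive variance. The weights sum to one, so some index satisfies (H), and Theorem 2 applies.

**Necessity.** Let $\ell=\max_j\operatorname{ess\,inf}Y_j$ and $u=\min_j\operatorname{ess\,sup}Y_j$. Any $t$ with $\ell<t<u$ satisfies (c). If (c) fails, we therefore have $-\infty<u\le\ell<\infty$, and there are indices $j,k$ with $Y_j\le u\le Y_k$ almost surely.

Using a uniform seed, let the tree put all its weight on $k$ with probability

$$
\frac{u-Y_j}{Y_k-Y_j},
$$

where $0/0$ is read as $0$, and on $j$ otherwise. Then $f(Y)=u$ almost surely, so $C_T=0$ by Theorem 1. ∎

In particular, take $n=2$, with $Y_1$ uniform on $[-2,-1]$ and $Y_2$ uniform on $[1,2]$. The rule above satisfies (H) and has zero floor, although both outcomes are continuous. The countability condition in (b) therefore cannot be omitted.
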